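\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\indic}{\mathbf{1}}

\begin{document}

\title{Secure Distributed Hypothesis Testing\\ with Noisy and Leaky Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure distributed hypothesis testing, each of $n$ clients sends one message about its sample, and a server must learn the hypothesis class of the underlying distribution and nothing more. Known schemes for general classes need an exactly shared secret key. We determine what can replace it. The clients and the server observe sufficiently many i.i.d.\ draws of a known finite source, and the server may collude with $t<n/3$ clients, who follow the protocol. We prove that every finite function can be securely computed with one message per client and arbitrarily small error if and only if no coalition can split the other clients into two groups whose keys are independent given the coalition's observations. Almost every source meets this condition. It can hold even when no two clients can agree on a bit and the server sees the hidden key far better than any client. For disjoint closed classes on a finite domain, such sources attain every exponent below the centralized Chernoff exponent, in both correctness and privacy, against a small constant fraction of colluders. Without collusion, we also determine which classes remain testable when the condition fails. These schemes let the detector use the server's observations. When the keys are noisy copies of a hidden variable through an invertible channel, and the coalition does not determine that variable, we show that testing remains possible without this, even in cases where general secure computation does not.
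\end{abstract}

\section{Introduction}
In the client-server model of distributed inference, $n$ clients hold i.i.d.\ samples from an unknown distribution $\mu$, and each sends a single message to a server. Kurri, Narayanan, Prabhakaran and Sahasranand~\cite{KNPS26} asked for a server that learns whether $\mu$ lies in a class $\cH_0$ or a class $\cH_1$, and learns nothing else about $\mu$. They call this \emph{secure distributed hypothesis testing} (SDHT). They showed that it is impossible without setup, already for three Bernoulli distributions. They also showed that any test can be made secure if the clients share a uniform key hidden from the server, by running a private simultaneous messages (PSM) protocol~\cite{FKN94}.

Such a key is a strong resource. Sensors that derive keys from a common signal obtain only noisy versions of it. The server may observe the same signal, and one colluding client exposes a common key entirely. The secrecy of the key is singled out in~\cite{KNPS26} as a problem for future work. The model proposed there gives the clients keys $(K_1,\ldots,K_n)$ with a public joint distribution and lets the server collude with $t$ clients. A trusted dealer who is free to design this distribution can use non-interactive multiparty computation (NIMPC)~\cite{BGIKMP14}. We ask what is possible when the distribution is given.

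The usual remedy is to distill a secret key by public discussion~\cite{Maurer93,AC93}. It is not available here, because the clients speak once and do not hear each other. Without communication, noisy keys do not in general yield even one common, nearly unbiased bit~\cite{Wit75}.

\subsection*{Our Contributions}
We show that the clients need not agree on anything. Let them observe i.i.d.\ draws of a known finite source $(K_1,\ldots,K_n,Z)$, where $Z$ goes to the server. Call the source \emph{$t$-connected} if, for every set $T$ of at most $t$ clients, the other clients cannot be split into two groups whose keys are independent given $(Z,K_T)$. Our main result is that, for $t<n/3$, a source supports secure one-message computation of every finite function, with arbitrarily small error, exactly when it is $t$-connected (Theorem~\ref{thm:main}).

For example, let each client see a hidden random string with $49\%$ of its bits flipped, and let the server see it with only $0.1\%$ flipped, all flips being independent. If the string is long enough, this setup can replace an ideal secret key. It also withstands collusion, which a common key does not.

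The starting point is the following construction. Suppose the keys of two clients are dependent given what the server knows. Each client hashes its key to a string slightly shorter than the key's conditional entropy, so that each hash alone looks uniform to the server. The two hashes together are longer than the joint conditional entropy, so the server can recognize a genuine pair. A client sends its hash if its input bit is $1$, and noise otherwise. The server learns the AND of the two bits and nothing else. We build all functions from this gate.

For testing, a $t$-connected source costs nothing in the error exponent when $t$ is a small enough fraction of $n$ (Corollary~\ref{cor:sdht}). Without collusion, and when client~1 is correlated in the same way with every other client, the overhead over PSM is polylogarithmic for a fixed input alphabet (Theorem~\ref{thm:cost}). With collusion our result is about feasibility only, and the number of draws is very large.

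We then treat disconnected sources without collusion. If the keys fall into conditionally independent blocks of size $s$, the testable classes are exactly those separated by a polynomial of degree at most $s$ (Theorem~\ref{thm:blocks}). The case $s=1$ extends the impossibility theorem of~\cite{KNPS26} from three distributions to arbitrary classes.

Finally, $Z$ may be leakage that a curious server could obtain but the detector cannot count on. General secure computation can then be impossible. We show that SDHT survives when the keys are noisy copies, through an invertible channel, of a variable that the coalition does not determine (Theorem~\ref{thm:oblivious}). In this setting, hiding the distribution is strictly easier than hiding the data.

\subsection*{Related Work}
PSM~\cite{FKN94} assumes an exact common key, and NIMPC~\cite{BGIKMP14,BKR17} assumes keys designed for the protocol. Recent work lowers their cost for symmetric functions~\cite{ES25,BCPP26} and studies private summation with designed keys~\cite{CKY26}. Secret-key agreement~\cite{Maurer93,AC93,CN04} and secure function computation~\cite{TNG11} from general sources let the parties hear one another. Imperfectly shared randomness has been studied in communication complexity without privacy~\cite{BGI14,CGMS17}. We know of no earlier characterization of the sources that suffice for PSM or for SDHT.

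The closest work in technique concerns additive randomized encodings~\cite{HIKR23}, where the server receives the sum of the clients' messages. Bitansky, Erabelli, Garg and Ishai~\cite{BEGI25} proved that sums suffice to compute every function with statistical security. Encodings that withstand collusion were built from obfuscation in~\cite{BF24}. These works assume an ideal summation or shuffle, whereas we start from noise.

Several ingredients are borrowed. Lemma~\ref{lem:and} combines binning~\cite{SW73} with privacy amplification~\cite{BBCM95,HILL99}. Lemma~\ref{lem:two} is a variant of the result of~\cite{BEGI25}, and follows its strategy of amplifying a leaky primitive by secret sharing. Lemma~\ref{lem:pairs} masks along a path as in~\cite{Chaum88}, and obtains AND from a sum as in~\cite{HIKR23}. Replacing messages by guesses is in the spirit of zero-communication reductions~\cite{NPP20}. Hiding one point among dummies, in Theorem~\ref{thm:oblivious}, is the classical form of convex splitting~\cite{ADJ17}.

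\subsection*{Notation}
All alphabets are finite and all hypothesis classes are nonempty. We write $[n]=\{1,\ldots,n\}$. For $T\subseteq[n]$, we write $\bar T=[n]\setminus T$ and $K_T=(K_i)_{i\in T}$. Bold letters denote sequences of i.i.d.\ draws. Entropy and mutual information are in bits, and the Kullback--Leibler divergence $\KL$ is in nats. Two random variables are \emph{within $\eta$} if their distributions have total variation distance $\dtv$ at most $\eta$.

\section{Problem Statement}
A \emph{source} is a known joint distribution of $(K_1,\ldots,K_n,Z)$, with $n\ge2$. The variable $Z$ may be constant. A \emph{protocol} uses some number $N$ of i.i.d.\ draws of the source, independent of the inputs. Client $i$ computes one fixed-length message $Y_i$ from its input $x_i$, its keys $\bK_i$ and private coins. The server computes its output from $(\bZ,Y_1,\ldots,Y_n)$.

All clients follow the protocol, but the server may collude with a set $T$ of them. The clients in $\bar T$ are called \emph{honest}, and they do not know $T$. The \emph{view} of the coalition is
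\[
V_T=(\bZ,\bK_T,Y_{\bar T}).
\]
Its distribution depends only on $x_{\bar T}$. We omit the colluders' own coins and messages, since they can be generated from $V_T$ and $x_T$.

Colluders can recompute their messages for other inputs. So they necessarily learn the \emph{residual function} $x_T\mapsto f(x_T,x_{\bar T})$ of any function $f$ being computed~\cite{BGIKMP14}. For $T=\emptyset$ this is just the value $f(x)$.

\begin{definition}
A protocol \emph{computes $f$ with error $\eta$ against $t$ colluders} if the following conditions hold.
\paragraph{Correctness} For every input $x$, the server outputs $f(x)$ with probability at least $1-\eta$.
\paragraph{Privacy} For every $|T|\le t$, any two values of $x_{\bar T}$ with the same residual function give views $V_T$ within $\eta$.
\end{definition}

\begin{definition}\label{def:sdht}
Let $\cH_0,\cH_1$ be classes of distributions on $\cX$, and let the inputs $X_1,\ldots,X_n$ be i.i.d.\ according to $\mu$. A protocol is an \emph{$(\varepsilon,\delta)$-SDHT scheme against $t$ colluders} if the following conditions hold for $b\in\{0,1\}$.
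\paragraph{Correctness} For every $\mu\in\cH_b$, the server outputs $b$ with probability at least $1-\varepsilon$.
\paragraph{Privacy} For every $|T|\le t$, any $\mu,\mu'\in\cH_b$ give views $V_T$ within $\delta$.
\end{definition}

For $t=0$ and constant $Z$, these are the conditions of~\cite{KNPS26}. The colluders also hold their samples $X_T$, which are independent of $V_T$. Their total advantage in telling $\mu$ from $\mu'$ is therefore at most $\delta+\dtv(\mu^{\otimes t},\mu'^{\otimes t})$. The second term is unavoidable, as noted in~\cite{KNPS26}.

\begin{definition}
A source is \emph{$t$-connected} if, for every $|T|\le t$ and every partition of $\bar T$ into two nonempty sets $U,U'$,
\[
I(K_U;K_{U'}\mid Z,K_T)>0.
\]
\end{definition}

\begin{remark}
Let $R$ be a uniform bit, and let $Z,K_1,\ldots,K_n$ be copies of $R$ flipped independently with probabilities in $(0,1/2)$. Given any value of $(Z,K_T)$, the bit $R$ is still random, so any two remaining keys are positively correlated. This source is $t$-connected for every $t$.

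Each conditional independence is a system of polynomial equations in the probabilities, and the example (also with $Z$ made constant) shows that the system is nontrivial. So, for key alphabets of size at least two, the sources that are not $t$-connected have Lebesgue measure zero.

The keys may even be independent of one another. Independent uniform bits, with $Z$ equal to their parity flipped with probability $1/4$, form a $t$-connected source for every $t$.
\end{remark}

\section{Main Results}
Connectivity is necessary even for the XOR of two bits, and it is sufficient for all functions.

\begin{theorem}\label{thm:main}
Let $0\le t<n/3$.
\begin{itemize}
\item[(a)] If the source is $t$-connected, then for every function $f$ on a finite domain and every $\eta>0$, some protocol computes $f$ with error $\eta$ against $t$ colluders.
\item[(b)] Otherwise, there are clients $i\ne j$ such that no protocol computes $x_i\oplus x_j$ with error below $1/3$ against $t$ colluders, however many draws it uses.
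\end{itemize}
\end{theorem}

We next apply this to testing. For a test $D:\cX^n\to\{0,1\}$, let $\varepsilon_t(D)$ be the supremum, over $b$ and $\mu\in\cH_b$, of the probability that $D$ can be made to output $1-b$ by changing at most $t$ samples. Thus $\varepsilon_0(D)$ is the ordinary error of $D$. The Chernoff information of the classes is
\[
C=\inf_{\mu\in\cH_0,\,\nu\in\cH_1}\ \min_{\tau}\ \max\{\KL(\tau\|\mu),\KL(\tau\|\nu)\}.
\]
It is positive for disjoint closed classes. No test has a larger error exponent, even one that is centralized and has no privacy~\cite[Ch.~11]{CT06}.

\begin{corollary}\label{cor:sdht}
Let $t<n/3$, and let the source be $t$-connected.
\begin{itemize}
\item[(a)] For every test $D$ and $\eta>0$, there is an $(\varepsilon_0(D)+\eta,\varepsilon_t(D)+\eta)$-SDHT scheme against $t$ colluders.
\item[(b)] Let the classes be disjoint and closed, and let $0<E<C$. There are $\alpha>0$ and $n_0$, depending only on the classes and $E$, such that if $n\ge n_0$ and $t\le\alpha n$, there is an $(e^{-nE},e^{-nE})$-SDHT scheme against $t$ colluders.
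\end{itemize}
\end{corollary}

Without collusion, noisy keys can be used efficiently.

\begin{theorem}\label{thm:cost}
Suppose the triples $(K_1,K_i,Z)$, $2\le i\le n$, have the same distribution, with $I(K_1;K_2\mid Z)>0$. Suppose $f$ on $\cX^n$ has a perfectly correct and private PSM protocol with $\ell$ bits of communication. Then, for $0<\eta\le1/2$, $f$ can be computed with error $\eta$ against no colluders using
\[
O\big(\ell|\cX|\log^2(\ell|\cX|/\eta)\big)
\]
draws and bits of communication. The constant depends only on the distribution of $(K_1,K_2,Z)$.
\end{theorem}

For fixed $\cX$, symmetric functions have $\ell$ polynomial in $n$~\cite{ES25}. The test used in Corollary~\ref{cor:sdht}(b) is symmetric. So for these sources and $t=0$, every exponent below $C$ is attained at polynomial cost.

We now turn to disconnected sources. Consider the partitions of $[n]$ into groups whose keys are mutually independent given $Z$. The common refinement of two such partitions is again one, so there is a finest. Call its parts the \emph{blocks} of the source. Say that the classes are \emph{separated in degree $s$} if some real polynomial of degree at most $s$ in $(\mu(x))_{x\in\cX}$ equals $0$ on $\cH_0$ and $1$ on $\cH_1$.

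\begin{theorem}\label{thm:blocks}
Let $t=0$. For all classes and $s\ge1$, there is $c>0$ such that the following hold.
\begin{itemize}
\item[(a)] If the classes are separated in degree $s$, then every source with $L\ge1$ blocks of size at least $s$ admits an $(e^{-cL}+\eta,\eta)$-SDHT scheme for every $\eta>0$.
\item[(b)] Otherwise, no source whose blocks all have size at most $s$ admits an $(\varepsilon,\delta)$-SDHT scheme with $\varepsilon,\delta<c$, for any $n$ and $N$.
\end{itemize}
\end{theorem}

The Bernoulli classes with means in $[0,1/3]$ and $[2/3,1]$ are not separated in any degree. On the other hand, Corollary~\ref{cor:sdht} applies inside any block. Hence, for $t=0$, a family of sources allows arbitrarily small errors for all disjoint closed classes if and only if its block sizes are unbounded.

The schemes so far let the detector use $\bZ$. For general functions this cannot be avoided. Suppose $(Z,K_1,\ldots,K_n)$ is exchangeable, and a protocol computes $x_1\oplus x_2$ with error $\eta$ while ignoring $\bZ$. The server can use $\bZ$ to imitate client~1 on input $0$, and then decode $x_2$. This distinguishes the inputs $(0,0)$ and $(1,1)$, so $1-2\eta\le\eta$. Testing is not subject to this obstruction.

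\begin{theorem}\label{thm:oblivious}
Let $Z,K_1,K_2,\ldots$ be independent given a finite random variable $R$. Suppose that all keys come from the same channel, that its rows $P_{K|R=r}$ are linearly independent, and that $H(R\mid Z,K_1,\ldots,K_t)>0$. Then, for disjoint closed classes, $\eta>0$ and all sufficiently large $n$, there is an $(\eta,\eta)$-SDHT scheme against $t$ colluders whose detector ignores $\bZ$.
\end{theorem}

\section{Proofs}
We will use two known results. The first is privacy amplification. It follows from the leftover hash lemma~\cite{BBCM95,HILL99} and Hoeffding's inequality for $\log P(\mathbf A|\mathbf W)$.

\begin{fact}\label{fact:hash}
Let $(\mathbf A,\mathbf W)$ be $m$ draws of a finite pair $(A,W)$, and let $0<\varrho<H(A|W)$. For every set of at most $2^{m\varrho+1}$ elements, there is a map $F$ into that set such that $(F(\mathbf A),\mathbf W)$ is within $2^{-\Omega(m)}$ of $(U,\mathbf W)$. Here $U$ is uniform and independent of $\mathbf W$.
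\end{fact}

The second is perfectly secure interactive computation~\cite{BGW88,AL17}, with broadcast implemented as in~\cite{PSL80}.

\begin{fact}\label{fact:bgw}
Let $t<n/3$. Every finite function $f$ has a synchronous protocol $\Pi$ over private point-to-point channels, with bounded length, that is perfectly secure against $t$ malicious parties. In particular:
\begin{itemize}
\item[(i)] If all parties follow $\Pi$, they all output $f(x)$.
\item[(ii)] Suppose the parties in $T$, $|T|\le t$, send independent uniform strings in place of their messages. Then the joint distribution of the messages between $T$ and $\bar T$ and the outputs of $\bar T$ depends on $x_{\bar T}$ only through the residual function.
\end{itemize}
\end{fact}

Part (ii) holds because the simulator chooses inputs $x'_T$ without seeing $x_{\bar T}$, and then receives only $f(x'_T,x_{\bar T})$, which is also the honest output.

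\subsection*{Proof of Theorem~\ref{thm:main}(a)}
We first construct protocols for two inputs.

\begin{definition}
Let $p\ne q$, and let $\cT$ be a family of coalitions containing neither $p$ nor $q$. A \emph{$(p,q)$-link} for $g$ with error $\eta$ against $\cT$ is a protocol in which client $p$ has input $u\in\cU$, client $q$ has input $v\in\cV$, and the other clients have no input. The server outputs $g(u,v)$ with probability at least $1-\eta$. For each $T\in\cT$, the view $V_T$ is within $\eta$ of a distribution that depends only on $g(u,v)$.
\end{definition}

We call that distribution the \emph{simulation} of the link. We say that $(p,q)$ \emph{has links} for $g$ against $\cT$ if they exist for every $\eta>0$. Two observations will be used repeatedly.
\begin{itemize}
\item Different links always use fresh draws and coins. Given their inputs, their views are independent. Replacing views by simulations therefore changes the joint distribution of inputs and views by at most the sum of the errors.
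\item For any coalition $T$, even one outside $\cT$, the view of a link can be sampled exactly from the inputs of its honest endpoints.
\end{itemize}

\begin{lemma}\label{lem:and}
Let $T$, $S$ and $\{p,q\}$ be disjoint, and suppose $I(K_p;K_q\mid Z,K_T,K_S)>0$. Then there is a $(p,q)$-link for AND against $\{T\}$ with error $2^{-k}$ that uses $O(k)$ draws and bits of communication.
\end{lemma}
\begin{proof}
Write $A=K_p$, $B=K_q$, $W=(Z,K_T,K_S)$ and $I=I(A;B|W)$. Note that $H(A|W)$ and $H(B|W)$ are at least $I$. We use $m$ draws. The clients in $T\cup S$ send their keys in the clear, so the server knows $\mathbf W$. Put
\begin{align*}
a&=\lceil m(H(A|W)-I/4)\rceil,\\
b&=\lceil m(H(B|W)-I/4)\rceil.
\end{align*}
By Fact~\ref{fact:hash}, there are maps $F$ and $G$, into $\{0,1\}^a$ and $\{0,1\}^b$, such that each of $F(\mathbf A)$ and $G(\mathbf B)$ separately is uniform and independent of $\mathbf W$, up to error $2^{-\Omega(m)}$.

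Client $p$ sends $Y_p=F(\mathbf A)$ if $u=1$, and a fresh uniform string if $u=0$. Client $q$ does the same with $G(\mathbf B)$ and $v$. The server outputs $1$ if and only if $(Y_p,Y_q)=(F(\mathbf a),G(\mathbf b))$ for some pair in the set
\[
\big\{(\mathbf a,\mathbf b):P(\mathbf a,\mathbf b\mid\mathbf W)\ge2^{-m(H(A,B|W)+I/4)}\big\}.
\]
If $u=v=1$, the true pair is in this set except with probability $2^{-\Omega(m)}$, by Hoeffding's inequality.

For the other three inputs, at least one message is fresh noise. So the view $(\mathbf W,Y_p,Y_q)$ is within $2^{-\Omega(m)}$ of $\mathbf W$ together with two independent uniform strings. This proves privacy, since the output $1$ has only one preimage.

The displayed set has at most $2^{m(H(A,B|W)+I/4)}$ elements, while
\[
a+b\ge m(H(A,B|W)+I/2).
\]
Uniform strings are therefore accepted with probability at most $2^{-mI/4}$. This proves correctness for those three inputs. Take $m=O(k)$.
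\end{proof}

\begin{lemma}\label{lem:two}
If $(p,q)$ has links for AND against $\cT$, then it has links for every function against $\cT$. For Boolean $g$ and $k\ge2$, $2k|\cV|$ AND links of error $\eta_0$ give a link of error $2k|\cV|\eta_0+|\cV|2^{1-k}$.
\end{lemma}
\begin{proof}
Treating the output bits separately, we may assume that $g$ is Boolean. Let $(e,j)$ range over $\cV\times[k]$. Client $q$ draws bits $c_{e,j}$ uniformly subject to $\bigoplus_jc_{e,j}=\indic[v=e]$ for every $e$. Client $p$ draws bits $r_{e,j}$ uniformly subject to $\bigoplus_{e,j}r_{e,j}=0$. Define
\[
y_{e,j}=g(u,e)c_{e,j}\oplus r_{e,j}.
\]
The array $y$ is independent of $c$, and is uniform subject to $\bigoplus_{e,j}y_{e,j}=g(u,v)$.

For each $(e,j)$ and $\sigma\in\{0,1\}$, run an AND link on the bit $g(u,e)\sigma\oplus r_{e,j}$ of client $p$ and the bit $\indic[c_{e,j}=\sigma]$ of client $q$. If $y_{e,j}=0$, both outputs are $0$. If $y_{e,j}=1$, exactly the output with $\sigma=c_{e,j}$ is $1$. So the outputs reveal exactly $y$ and those $c_{e,j}$ for which $y_{e,j}=1$. The server outputs the parity of $y$.

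Except with probability $|\cV|2^{1-k}$, every row $(y_{e,j})_{j\in[k]}$ contains a zero. Given such a $y$, the revealed bits of $c$ are independent and uniform. Hence the outputs can be simulated from $g(u,v)$ with error $|\cV|2^{1-k}$.
\end{proof}

Lemma~\ref{lem:and} is tailored to one coalition and to certain pairs of clients. The next lemma removes both restrictions.

\begin{lemma}\label{lem:pairs}
If the source is $t$-connected, then every pair $(p,q)$ has links for every function against
\[
\cT=\{T:|T|\le t,\ p\notin T,\ q\notin T\}.
\]
\end{lemma}
\begin{proof}
First fix $T\in\cT$. Join $i,j\in\bar T$ by an edge if $I(K_i;K_j\mid Z,K_T,K_S)>0$ for some $S\subseteq\bar T\setminus\{i,j\}$. For a partition $(U,U')$ of $\bar T$, the chain rule writes $I(K_U;K_{U'}\mid Z,K_T)$ as a sum of such terms with $i\in U$ and $j\in U'$. So every cut is crossed by an edge, and there is a simple path $p=i_0,\ldots,i_d=q$.

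Let $u,v\in\{0,1\}^k$. Put $s_0=u$ and $s_d=v$, and let each interior client $i_l$ draw a uniform $s_l\in\{0,1\}^k$. By Lemmas~\ref{lem:and} and~\ref{lem:two}, each edge of the path has links against $\{T\}$ that reveal $s_{l-1}\oplus s_l$. These $d$ strings are uniform subject to their XOR being $u\oplus v$. We obtain a $(p,q)$-link for XOR against $\{T\}$, which we call the $T$-link. Its correctness does not depend on who actually colludes.

Now let $p$ split $u$ into uniform XOR shares $(u_T)_{T\in\cT}$, and let $q$ split $v$ likewise. For each $T$, run the $T$-link on $(u_T,v_T)$. The XOR of all the outputs is $u\oplus v$.

Suppose the actual coalition is $T$. The views of all the other links can be sampled from $(u_{T'},v_{T'})_{T'\ne T}$. These shares are independent and uniform, whatever $u$ and $v$ are. The view of the $T$-link can be simulated from
\[
u_T\oplus v_T=u\oplus v\oplus\bigoplus_{T'\ne T}(u_{T'}\oplus v_{T'}).
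\]
So $(p,q)$ has links for XOR against all of $\cT$.

To compute AND, each of the two clients supplies $0^k$ if its bit is $1$, and a uniform string otherwise. The XOR is $0^k$ if both bits are $1$, and is uniform otherwise. The server tests for $0^k$, which adds error $2^{-k}$. Lemma~\ref{lem:two} now gives all functions.
\end{proof}

It remains to pass from two inputs to $n$. A link gives no protection to one endpoint when the other colludes, so no client can be trusted to act as a dealer. Instead, the clients run the protocol $\Pi$ of Fact~\ref{fact:bgw} by guessing the messages they would have received. Links verify the guesses one at a time, and a wrong guess leaves everything after it encrypted.

\emph{The protocol.} Pad all messages of $\Pi$ to $w$ bits and list its transmissions in round order as steps $1,\ldots,L$. In step $r$, client $p_r$ sends a message to client $q_r\ne p_r$.

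In one \emph{trial}, each client draws its random tape for $\Pi$. For each $r$, client $q_r$ draws a uniform guess $G_r\in\{0,1\}^w$. Each client then runs $\Pi$ locally, treating its guesses as the received messages. This defines the message $M_r$ of client $p_r$ in each step, and the output $O_i$ of each client $i$. Step $r$ \emph{passes} if $M_r=G_r$.

We define \emph{packets} $\pi_{r,i}$ by backward recursion, starting from $\pi_{L+1,i}=O_i$. In stage $r\le L$, each client $i$ draws a uniform pad $\kappa_{r+1,i}$ of the same length as $\pi_{r+1,i}$. Client $p_r$ draws a uniform lock $\lambda_{r,i}$ of that length for every $i$. The stage consists of $n$ links from Lemma~\ref{lem:pairs}, each of error $\eta_0$:
\begin{itemize}
\item A $(p_r,q_r)$-link has inputs $(M_r,(\lambda_{r,i})_{i})$ and $G_r$. It reveals all the locks $\lambda_{r,i}$ if $M_r=G_r$, and reveals $\bot$ otherwise.
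\item For each $i\ne p_r$, a $(p_r,i)$-link has inputs $\lambda_{r,i}$ and $\kappa_{r+1,i}$, and reveals $\lambda_{r,i}\oplus\kappa_{r+1,i}$.
\end{itemize}
The packet $\pi_{r,i}$ consists of all messages of client $i$ in these links. Client $p_r$ also includes $\lambda_{r,p_r}\oplus\kappa_{r+1,p_r}$ in its packet. What client $i$ actually sends is
\[
\pi_{1,i}\quad\text{and}\quad \pi_{r,i}\oplus\kappa_{r,i}\quad(2\le r\le L+1).
\]
The protocol consists of $J$ independent trials.

\emph{Correctness.} Suppose no link errs. If the server can read stage $r$ and step $r$ passes, it obtains all the pads $\kappa_{r+1,i}$ and can read stage $r+1$. If step $r$ fails, it sees $\bot$ and abandons the trial. So it reaches $O_1$ exactly when all steps pass. In that case the local runs form a genuine execution of $\Pi$, and $O_1=f(x)$.

Since $M_r$ is determined by the inputs, the tapes and earlier guesses, all steps pass with probability $2^{-wL}$. The server outputs $O_1$ from the first trial that it completes, and a default value if there is none. Its error is at most
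\begin{equation}\label{eq:err}
\exp(-J2^{-wL})+JnL\eta_0.
\end{equation}

\emph{Privacy.} Fix $|T|\le t$ and one trial. Call a step \emph{internal} if both of its endpoints are honest. Let $r^*$ be the first internal step that fails, with $r^*=L+1$ if there is none. Let the record $\mathcal E$ consist of:
\begin{itemize}
\item the index $r^*$;
\item $M_r$ for each step $r<r^*$ from $\bar T$ to $T$;
\item $G_r$ for each step $r<r^*$ from $T$ to $\bar T$;
\item the outputs $O_{\bar T}$, if $r^*=L+1$.
\end{itemize}

\begin{claim}\label{clm:sim}
The view of the trial is within $nL\eta_0$ of a randomized function of $\mathcal E$ that does not depend on the inputs.
\end{claim}
\begin{proof}
Condition on the honest tapes and guesses. This fixes $\mathcal E$, and leaves the pads and locks uniform. In each stage $r\le\min\{r^*,L\}$, replace the view of every link with two honest endpoints by its simulation. This costs at most $nL\eta_0$. We show that the result can be sampled from $\mathcal E$.

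Consider a stage $r<r^*$. If step $r$ is internal, it passes, and its link reveals only the locks. Otherwise, that link has at most one honest endpoint, whose input is determined by $\mathcal E$ and the locks. The remaining links involve only locks and pads. So the first $r^*-1$ stages, with their encryptions, can be sampled from $\mathcal E$, the locks of those stages, and the pads $\kappa_{r,i}$ with $r\le r^*$. The sampler draws these locks and pads itself. If $r^*=L+1$, it also knows $O_{\bar T}$, and we are done.

Let $r^*\le L$. Then $p_{r^*}$ and $q_{r^*}$ are honest, and their link reveals $\bot$. The rest of this stage can be sampled from the strings
\[
\lambda_{r^*,i}\ \ (i\in T),\qquad \lambda_{r^*,i}\oplus\kappa_{r^*+1,i}\ \ (i\in\bar T).
\]
These strings are uniform and independent of all the honest pads. Hence everything up to and including stage $r^*$ can be sampled from $\mathcal E$. It is also independent of the honest pads $\kappa_{r,i}$ with $r>r^*$.

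Finally, fix the locks, draws and link coins of the later stages. The only pad on which $\pi_{r,i}$ depends is $\kappa_{r+1,i}$. So, for honest $i$, the map
\[
(\kappa_{r,i})_{r>r^*}\mapsto(\pi_{r,i}\oplus\kappa_{r,i})_{r>r^*}
\]
is a bijection: it can be inverted from $r=L+1$ downward. The later ciphertexts are therefore jointly uniform. They are independent of the earlier stages and of the later draws of $(Z,K_T)$, which the sampler generates itself.
\end{proof}

\begin{claim}\label{clm:record}
The distribution of $\mathcal E$ depends on $x_{\bar T}$ only through the residual function.
\end{claim}
\begin{proof}
Consider a reference execution of $\Pi$ with the same honest inputs and tapes. In it, the coalition sends $G_r$ in every step from $T$ to $\bar T$, and internal messages are delivered faithfully. Let $\tilde M_r$ be the honest messages in this execution. It has the distribution described in Fact~\ref{fact:bgw}(ii), and it does not involve the guesses of the internal steps.

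By induction on $r$, we have $M_r=\tilde M_r$ for honest senders up to and including the first internal step with $G_r\ne\tilde M_r$. That step is therefore $r^*$. If there is no such step, the honest outputs also agree with those of the reference execution.

Given the reference execution, the events $G_r=\tilde M_r$ for internal $r$ are independent, each of probability $2^{-w}$. So $r^*$ is independent of that execution, and its distribution does not depend on the inputs. The record $\mathcal E$ is a function of $r^*$ and the variables in Fact~\ref{fact:bgw}(ii). The claim follows.
\end{proof}

The trials are independent. By the two claims, honest inputs with the same residual function give views within $2JnL\eta_0$. Choose $J$ so that the first term of~\eqref{eq:err} is at most $\eta/2$, and then take $\eta_0=\eta/(2JnL)$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:main}(b)}
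Let $I(K_U;K_{U'}\mid Z,K_T)=0$, where $|T|\le t$ and $(U,U')$ partitions $\bar T$. Choose $i\in U$ and $j\in U'$, and fix all the other inputs. Suppose a protocol computes $x_i\oplus x_j$ with error $\eta$. Let $Q_{ab}$ be the distribution of $V_T$ when $(x_i,x_j)=(a,b)$.

Privacy gives $\dtv(Q_{00},Q_{11})\le\eta$. The distribution of $(\bZ,\bK_T,Y_U)$ depends only on $a$, so its two versions are within $\eta$. Given $(\bZ,\bK_T)$, the messages $Y_{U'}$ are independent of $Y_U$, and their distribution depends only on $b$. Hence $\dtv(Q_{00},Q_{10})\le\eta$.

The server's output is a randomized function of $V_T$, so correctness gives $\dtv(Q_{00},Q_{10})\ge1-2\eta$. Thus $\eta\ge1/3$. \hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:sdht}}
(a) Compute $D$ with error $\eta$ by Theorem~\ref{thm:main}. Correctness is immediate. Fix $T$. Under any $\mu\in\cH_b$, the residual function at $X_{\bar T}$ is the constant $b$ with probability at least $1-\varepsilon_t(D)$. Any two honest inputs with this residual function give views within $\eta$. So the views under $\mu,\mu'\in\cH_b$ each contain a component of weight $1-\varepsilon_t(D)$, and these two components are within $\eta$. The views are therefore within $\varepsilon_t(D)+\eta$.

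(b) Choose $E<E'<C$, and let
\[
\mathcal F_b=\{\tau:\KL(\tau\|\mu)\le E'\text{ for some }\mu\in\cH_b\}.
\]
These sets are compact, because the classes are compact and $\KL$ is lower semicontinuous. They are disjoint, because $E'<C$. So their total variation distance is at least $3\alpha$ for some $\alpha>0$.

Let $D$ output the $b$ for which $\mathcal F_b$ is nearer to the empirical distribution. Changing $t\le\alpha n$ samples moves the empirical distribution by at most $\alpha$. If it started in $\mathcal F_b$, the output is still $b$. By the method of types~\cite[Ch.~11]{CT06},
\[
\varepsilon_t(D)\le(n+1)^{|\cX|}e^{-nE'}.
\]
For large $n$ this is at most $e^{-nE}/2$. Apply part (a) with $\eta=e^{-nE}/2$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:cost}}
Client~1 draws the key of the PSM protocol privately, and sends its own PSM message in the clear. For $i\ge2$, each bit of the PSM message of client $i$ is a function of that key and $x_i$. Reveal this bit by a $(1,i)$-link from Lemma~\ref{lem:two}, with $\cV=\cX$. Build the link from AND links of error $2^{-k}$, using Lemma~\ref{lem:and} with $T=S=\emptyset$.

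The server recovers the PSM transcript, and its view can be simulated from that transcript. Each of these holds with error at most $\ell|\cX|(2k+2)2^{-k}$. The total cost is $O(\ell|\cX|k^2)$. Take $k=O(\log(\ell|\cX|/\eta))$ so that the error is at most $\eta/2$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:blocks}}
(a) On the probability simplex, the separating polynomial equals $\bE_\mu\psi(X_1,\ldots,X_s)$ for some $\psi:\cX^s\to\mathbb R$. Put $\gamma=1/(2\max|\psi|)$. In each of the $L$ blocks, one client privately draws a table of independent bits $\beta(x)\sim\Ber(1/2+\gamma\psi(x))$, $x\in\cX^s$. The table is treated as part of its input.

The marginal source of a block is $0$-connected, since otherwise the block could be split. By Theorem~\ref{thm:main}, the block can reveal $\beta$ evaluated at $s$ of its samples, with error $\eta/(2L)$. A block with one client simply sends this bit. Different blocks use different draws.

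The $L$ bits are i.i.d.\ $\Ber(1/2)$ under all of $\cH_0$, and i.i.d.\ $\Ber(1/2+\gamma)$ under all of $\cH_1$. The view can be simulated from them with error $\eta/2$. A threshold test on these bits errs with probability at most $e^{-\gamma^2L/2}$.

(b) Fix $\mu_0\in\cH_0$ and $\mu_1\in\cH_1$. Consider the span of the vectors $\nu^{\otimes s}-\mu_b^{\otimes s}$, for $b\in\{0,1\}$ and $\nu\in\cH_b$. If $\mu_0^{\otimes s}-\mu_1^{\otimes s}$ were outside this span, a linear functional would give a separating polynomial of degree at most $s$. Hence
\begin{equation}\label{eq:span}
\mu_0^{\otimes s}-\mu_1^{\otimes s}=\sum_{j=1}^Jc_j\big(\nu_j^{\otimes s}-\mu_{b_j}^{\otimes s}\big),\qquad \nu_j\in\cH_{b_j}.
\end{equation}
Put $\Gamma=\max\{1,\sum_j|c_j|\}$ and $h^2(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Recall that $h^2\le\dtv\le\sqrt2\,h$, and that $1-h^2$ is multiplicative for product distributions.

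For any channel on $\cX^s$, let $P_\mu$ be its output distribution on input $\mu^{\otimes s}$. We claim that
\begin{equation}\label{eq:hell}
h^2(P_{\mu_0},P_{\mu_1})\le8\Gamma^2\sum_jh^2(P_{\nu_j},P_{\mu_{b_j}}).
\end{equation}
Fix an output symbol. Let $a_0,a_1$ be its probabilities under $\mu_0,\mu_1$, and let $a'_j$ be its probability under $\nu_j$. Put $u=\max\{a_0,a_1\}$ and $\Delta=\max_j|a'_j-a_{b_j}|$. We may assume $a_0\ne a_1$. By~\eqref{eq:span}, $|a_0-a_1|\le\min\{\Gamma\Delta,u\}$. Therefore
\begin{align*}
(\sqrt{a_0}-\sqrt{a_1})^2&\le\frac{(a_0-a_1)^2}{u}\le\Gamma^2\min\Big\{\frac{\Delta^2}{u},u\Big\},\\
\max_j\Big(\sqrt{a'_j}-\sqrt{a_{b_j}}\Big)^2&\ge\frac{\Delta^2}{4(u+\Delta)}\ge\frac18\min\Big\{\frac{\Delta^2}{u},u\Big\}.
\end{align*}
Summing over the symbols proves~\eqref{eq:hell}.

Now take an $(\varepsilon,\delta)$-scheme, and suppose that $\xi=J\delta+2\varepsilon\le1/(128\Gamma^2)$. Given $\bZ=\mathbf z$, let $\delta_j(\mathbf z)$ be the total variation distance between the messages under $\nu_j$ and under $\mu_{b_j}$. Let $\tau(\mathbf z)$ be that distance under $\mu_0$ and $\mu_1$. The distribution of $\bZ$ does not depend on $\mu$, so $\bE\delta_j(\bZ)\le\delta$ and $\bE\tau(\bZ)\ge1-2\varepsilon$. Fix $\mathbf z$ with
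\[
\sum_j\delta_j(\mathbf z)+1-\tau(\mathbf z)\le\xi.
\]

Given $\mathbf z$, the blocks send independent messages. Each block acts as a channel on $\cX^s$, ignoring some samples if it is smaller. By multiplicativity, the squared Hellinger distances of the blocks under $\nu_j$ and $\mu_{b_j}$ sum to at most $-\ln(1-\delta_j(\mathbf z))\le2\delta_j(\mathbf z)$.

By~\eqref{eq:hell}, the squared Hellinger distances of the blocks under $\mu_0$ and $\mu_1$ then sum to at most $16\Gamma^2\xi\le1/8$. Since $h^2$ is subadditive for products, $\tau(\mathbf z)\le1/2$. This contradicts $\tau(\mathbf z)\ge1-\xi$. So we may take $c=1/(128\Gamma^2(J+2))$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:oblivious}}
Here no client learns the key. Each sends one weakly biased bit, and the server averages over large groups. We first describe what the averages reveal, and then produce them from the noisy keys.

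\emph{Hiding $\mu$ among dummies.} View distributions as points of $\mathbb R^d$, $d=|\cX|$, with the $\ell_\infty$ distance. Choose $\rho$ with $1/\rho$ an integer, so that the classes are more than $3\rho$ apart. Tile $\mathbb R^d$ by half-open cubes of side $\rho$ with corners in $\rho\mathbb Z^d$. Let $\chi(y)=1$ if the cube of $y$ contains a point within $\rho$ of $\cH_1$, and $\chi(y)=0$ otherwise. Then $\chi=b$ at every point within $\rho$ of $\cH_b$.

Let $L$ be an integer and $\omega$ a small number with $\rho/\omega$ an integer, both chosen below. Put $\mathcal G=[-1,2)^d\cap\omega\mathbb Z^d$. The ideal secret is $S=(j^*,a,\theta_1,\ldots,\theta_L)$, with independent uniform components
\[
j^*\in[L],\qquad a\in[0,\rho)^d\cap\omega\mathbb Z^d,\qquad\theta_j\in\mathcal G.
\]
Define $y_{j^*}=\mu+a$ and $y_j=\theta_j$ for $j\ne j^*$. Define also the bit $\sigma=\bigoplus_{j\ne j^*}\chi(\theta_j)$.

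Let $\bar y$ be $y$ with $\mu$ rounded down to $\omega\mathbb Z^d$. For $\mu\in\cH_b$, we have $\chi(\bar y_{j^*})=b$, so
\begin{equation}\label{eq:parity}
\sigma=b\oplus\bigoplus_{j=1}^L\chi(\bar y_j).
\end{equation}
The density of $\bar y$ relative to the uniform distribution on $\mathcal G^L$ is $\frac1L\sum_j\Lambda(\bar y_j)$, where $0\le\Lambda\le(3/\rho)^d$ and $\Lambda$ has mean one. This density has variance at most $(3/\rho)^d/L$. So we can fix $L$, independently of $\omega$, such that $\bar y$ is within $\eta/8$ of uniform. By~\eqref{eq:parity}, $(\bar y,\sigma)$ is then within $\eta/8$ of a distribution that depends only on $b$.

\emph{Using the noisy keys.} By Fact~\ref{fact:hash}, for large $N$ there is a function $S=S(\bR)$ that is uniform and independent of $(\bZ,\bK_T)$, up to error $\eta/8$. By symmetry, one function works for all $|T|\le t$.

Each of the $Ld+1$ coordinates of $(y,\sigma)$ has the form $\bE_\mu g(S,X)$, with the expectation over $X\sim\mu$ and $|g|\le2$. By linear independence, there are functions $\psi_r$ with $\bE[\psi_r(K)\mid R=r']=\indic[r=r']$. For a key sequence $\mathbf k=(k_1,\ldots,k_N)$, put
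\[
\Psi_g(\mathbf k,x)=\sum_{\mathbf r}g(S(\mathbf r),x)\prod_{l=1}^N\psi_{r_l}(k_l).
\]
Then $\bE[\Psi_g(\bK_i,x)\mid\bR]=g(S,x)$. Choose $0<\zeta\le1/4$ with $\zeta|\Psi_g|\le1$ for all these $g$.

Let $\nu\ge3$ be a further parameter. Assign $\lceil\nu^4/\zeta^2\rceil$ clients to each coordinate; any remaining clients stay silent. An assigned client $i$ sends a bit in $\{-1,1\}$ with mean $\zeta\Psi_g(\bK_i,X_i)$. Given $\bR$, these bits are independent, and each has mean $\zeta$ times its coordinate. Given $\bR$, the honest bits are also independent of $(\bZ,\bK_T)$.

\emph{Correctness.} The server estimates each coordinate by the average of its group divided by $\zeta$. By Chebyshev's inequality, all estimates are accurate to $1/\nu$ except with probability $(Ld+1)/\nu^2$. The server rounds its estimate of $\sigma$, evaluates $\chi$ at its estimates of the $y_j$, and solves~\eqref{eq:parity} for $b$.

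With accurate estimates, this succeeds unless some coordinate of $\bar y$ is within $1/\nu+\omega$ of a multiple of $\rho$. For uniform $\bar y$, that event has probability $O(Ld(1/\nu+\omega)/\rho)$. The non-uniformity of $S$ and of $\bar y$ adds at most $\eta/4$. So the error is at most $\eta$ if $\nu$ is large and $\omega$ is small.

\emph{Privacy.} At cost $\eta/8$, take $S$ to be uniform and independent of $(\bZ,\bK_T)$. Replacing $y$ by $\bar y$ changes the means of at most $d\lceil\nu^4/\zeta^2\rceil$ bits, each by at most $\zeta\omega$. All the means lie in $[-1/2,1/2]$, so the total divergence is $O(d\nu^4\omega^2)$, regardless of $\zeta$. By Pinsker's inequality, the replacement costs at most $\eta/8$ if $\omega$ is small enough given $\nu$.

The view is now a randomized function of $(\bar y,\sigma)$. So the real view is within $3\eta/8$ of a distribution that depends only on $b$. The parameters are chosen in the order $\rho,L,\nu,\omega,N,\zeta,n$, and each constraint involves only earlier ones. \hfill$\square$

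\section{Discussion and Future Work}
For $t<n/3$ and an i.i.d.\ finite source, general one-message secure computation needs only conditional dependence across every cut of the honest clients. The keys need not be equal, uniform or independent of the server's observations.

The bound $t<n/3$ enters only through Fact~\ref{fact:bgw}. Lemma~\ref{lem:pairs} and the proof of Theorem~\ref{thm:main}(b) hold for every $t$. We do not treat general functions for larger coalitions, or clients who deviate from the protocol. Theorem~\ref{thm:blocks} is proved only without collusion.

Our collusion-resistant protocol is far from efficient. It runs one link for each possible coalition, repeats exponentially many trials, and lengthens the packets at each stage. It would be interesting to achieve polynomial cost for noisy copies of a key. Even for the AND of two bits, we do not know the least number of draws needed for a given error. Finally, Theorem~\ref{thm:oblivious} makes no claim about sample complexity. We do not know whether the Chernoff exponent can be attained when the detector ignores a strong server's observations.

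\begin{thebibliography}{99}
\bibitem{KNPS26} G.~R. Kurri, V.~Narayanan, V.~M. Prabhakaran, and K.~R. Sahasranand, ``Secure distributed hypothesis testing,'' arXiv:2605.29760, 2026.
\bibitem{FKN94} U.~Feige, J.~Kilian, and M.~Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994.
\bibitem{BGIKMP14} A.~Beimel, A.~Gabizon, Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, and A.~Paskin-Cherniavsky, ``Non-interactive secure multiparty computation,'' in \emph{Proc. CRYPTO}, 2014.
\bibitem{Maurer93} U.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{AC93} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{Wit75} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
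\bibitem{BKR17} F.~Benhamouda, H.~Krawczyk, and T.~Rabin, ``Robust non-interactive multiparty computation against constant-size collusion,'' in \emph{Proc. CRYPTO}, 2017.
\bibitem{ES25} R.~Eriguchi and K.~Shinagawa, ``Efficient multiparty private simultaneous messages for symmetric functions,'' in \emph{Proc. EUROCRYPT}, 2025.
\bibitem{BCPP26} M.~Ball, P.~Crawford-Kahrl, V.~Podolskii, and M.~Prior, ``On the complexity of symmetric Boolean functions in multiparty private simultaneous messages,'' arXiv:2610.21216, 2026.
\bibitem{CKY26} R.~A. Chou, J.~Kliewer, and A.~Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.
\bibitem{CN04} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{TNG11} H.~Tyagi, P.~Narayan, and P.~Gupta, ``When is a function securely computable?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
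\bibitem{BGI14} M.~Bavarian, D.~Gavinsky, and T.~Ito, ``On the role of shared randomness in simultaneous communication,'' in \emph{Proc. ICALP}, 2014.
\bibitem{CGMS17} C.~Canonne, V.~Guruswami, R.~Meka, and M.~Sudan, ``Communication with imperfectly shared randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{HIKR23} S.~Halevi, Y.~Ishai, E.~Kushilevitz, and T.~Rabin, ``Additive randomized encodings and their applications,'' in \emph{Proc. CRYPTO}, 2023.
\bibitem{BEGI25} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai, ``Shuffling is universal: Statistical additive randomized encodings for all functions,'' Cryptology ePrint Archive, Paper 2025/1442.
\bibitem{BF24} N.~Bitansky and S.~Freizeit, ``Robust additive randomized encodings from IO and pseudo-non-linear codes,'' Cryptology ePrint Archive, Paper 2024/249.
\bibitem{SW73} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
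\bibitem{BBCM95} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol.~28, 1999.
\bibitem{Chaum88} D.~Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' \emph{J. Cryptology}, vol.~1, 1988.
\bibitem{NPP20} V.~Narayanan, M.~Prabhakaran, and V.~M. Prabhakaran, ``Zero-communication reductions,'' in \emph{Proc. TCC}, 2020.
\bibitem{ADJ17} A.~Anshu, V.~K. Devabathini, and R.~Jain, ``Quantum communication using coherent rejection sampling,'' \emph{Phys. Rev. Lett.}, vol.~119, 2017.
\bibitem{CT06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{BGW88} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.
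\bibitem{AL17} G.~Asharov and Y.~Lindell, ``A full proof of the BGW protocol for perfectly secure multiparty computation,'' \emph{J. Cryptology}, vol.~30, 2017.
\bibitem{PSL80} M.~Pease, R.~Shostak, and L.~Lamport, ``Reaching agreement in the presence of faults,'' \emph{J. ACM}, vol.~27, 1980.
\end{thebibliography}

\end{document}
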